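# Optimistic AIXI with a Floor on Its Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic AIXI acts on the most favourable member of a set of priors. Its optimality theorem assumes that the set is compact and optimistic for the true environment. We drop both assumptions for the set of all priors above fixed positive weights, which we call a floor. Discounting is geometric, and the hypothesis class consists of the finite Markov Decision Processes of a given size with positive rational probabilities. For every floor and every member with a unique optimal policy, the agent almost surely plays each suboptimal state-action pair $(1+o(1))\ln\ln T/K$ times in $T$ steps, where $K$ is an explicit divergence. It therefore errs forever, yet it is optimal on average throughout the class, without an exploration schedule. In the same environments its expected number of errors is $T/(\ln T)^{\Theta(1)}$. No set of priors over this class that has a floor can improve on that order throughout the class.

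**Keywords:** AIXI, Optimism, Multiple Priors, Exploration, Lower Bounds.

## 1 Introduction

We ask how much an agent can learn when its only reason to explore is optimism over a fixed set of priors. A discounting Bayesian may stop exploring too early, both in bandits [Rot74] and in general environments [Ors10, LH15]. Sunehag and Hutter [SH12a] proposed to use a set of priors and act on the one that currently promises most. Their Theorem 4 gives asymptotic optimality under three conditions: the set is compact, its members dominate the true environment, and at all late times some member promises at least the true optimal value. As an example of a set they offer all weight sequences with $w_\nu\ge\alpha_\nu$, for fixed $\alpha_\nu>0$. We call this set $\Xi_\alpha$.

Other guarantees for whole classes use further mechanisms, such as exploration bursts [LH11], exclusion of hypotheses [SH12b], growing classes [SH15] or posterior sampling [LLOH16]. To our knowledge, it was not known whether the unmodified agent based on $\Xi_\alpha$ keeps exploring even in a two-armed bandit.

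In Section 2 we relate this agent to its *overfit*, the log-likelihood advantage of the best-fitting hypothesis over $\sum_\nu\alpha_\nu\nu$. In Section 3 the class consists of finite Markov Decision Processes (MDPs) with positive rational probabilities. We prove that the record value of the overfit governs exploration (Theorem 1), and obtain the following results.

- In a member of the class with a unique optimal policy, each suboptimal pair $x$ is almost surely played $(1+o(1))\ln\ln T/K(x)$ times, whatever $\alpha$ is (Theorem 2). For suitable $\alpha$, all conditions of [SH12a, Theorem 4] except compactness hold, while its conclusion fails almost surely (Example 2).
- In Lebesgue-almost every MDP, the count is at least $(d/2-o(1))\ln T/K(x)$, where $d$ is the number of parameters used by a stationary policy. Some floors attain this (Theorem 3).
- Every subset of any $\Xi_\alpha$ makes at least $T/(\ln T)^C$ expected errors in some member of the class, for infinitely many $T$. The full set $\Xi_\alpha$ attains this order up to the exponent. Compact sets of mixtures over the class make linearly many (Theorem 4).

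Several ingredients are classical. The set $\Xi_\alpha$ is an $\varepsilon$-contamination class [BB86]. Lemma 1 is an elementary form of the known link between such classes and likelihood-ratio confidence sets [Rob70, Wal02]; see [KKMM25] for a recent account of those sets. The constant $K(x)$ is a discounted version of the constant of [LR85, BK96, BK97].

With an explicit schedule, bandit algorithms can achieve logarithmic expected regret [LR85] or arbitrarily slowly growing almost-sure regret [CK15]. We do not improve on those algorithms. We determine the rate that arises with no schedule, and a limit on all sets of priors with a floor.

## 2 Optimism Above a Floor

### 2.1 Agents

Actions come from a finite set $\mathcal A$ and percepts from a finite set $\mathcal E$. Each percept carries a reward in $[0,1]$, the extreme rewards being $r_{\min}$ and $r_{\max}$. The discount factor is $\gamma\in(0,1)$, so values lie in $[0,H]$ with $H=1/(1-\gamma)$.

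For an environment $\nu$, let $\nu(h)$ be the probability of the percepts of the history $h$ given its actions. We write $Q^\pi_\nu(h,a)$ for the value of playing $a$ and then following $\pi$, and $Q^*_\nu,V^*_\nu$ for optimal values.

Let $\mathcal M$ be a countable class. A prior $w$ defines the mixture $\xi_w=\sum_\nu w_\nu\nu$. Its predictions, and its values for any fixed policy, are averages under the posterior $w_\nu\nu(h)/\xi_w(h)$. We consider only histories that are possible in some member of $\mathcal M$.

**Definition 1 (Optimistic Agent [SH12a]).** *For a nonempty set $\Xi$ of mixtures with positive weights, let*
$$Q^\circ(h,a)=\sup_{\rho\in\Xi}Q^*_\rho(h,a),\qquad V^\circ(h)=\max_aQ^\circ(h,a).$$
*The agent $\pi^\circ$ chooses a maximizing action after every history. Ties are broken by any fixed rule.*

**Definition 2 (Floor).** *A floor is a sequence $\alpha_\nu>0$ with $\lambda:=1-\sum_\nu\alpha_\nu>0$. Put*
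$$\xi=\sum_\nu\alpha_\nu\nu,\qquad \Xi_\alpha=\Big\{\xi_w:\ w\ge\alpha,\ \sum_\nu w_\nu=1\Big\}.$$
*A set $\Xi$ has a floor if it is contained in some $\Xi_\alpha$.*

### 2.2 Overfit

**Definition 3 (Overfit, Deficit).** *The overfit at $h$ and the deficit of $\nu$ at $h$ are*
$$G(h)=\ln\frac{\sup_{\nu'\in\mathcal M}\nu'(h)}{\xi(h)}>0,\qquad D(\nu|h)=\ln\frac{\sup_{\nu'\in\mathcal M}\nu'(h)}{\nu(h)}.$$

The agent takes a hypothesis seriously roughly when its deficit is below the overfit.

**Lemma 1 (Overfit is a confidence radius).**

*(a) For every prior $w\ge\alpha$ and every $z>0$, the posterior probability of $\{\nu:D(\nu|h)>G(h)+z\}$ is at most $e^{-z}$.*

*(b) If $\Xi=\Xi_\alpha$, then for every $\nu\in\mathcal M$ with $\nu(h)>0$,*
$$Q^\circ(h,a)\ge Q^*_\nu(h,a)-\frac H\lambda\,e^{D(\nu|h)-G(h)}.$$

*Proof.* We have $\xi(h)/\nu(h)=e^{D(\nu|h)-G(h)}$. Each environment in (a) thus satisfies $\nu(h)\le e^{-z}\xi(h)\le e^{-z}\xi_w(h)$. Multiply by $w_\nu$ and sum.

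For (b), the mixture $\xi+\lambda\nu\in\Xi_\alpha$ gives $\nu$ posterior weight at least $1-\xi(h)/(\lambda\nu(h))$. Evaluate a $\nu$-optimal policy in this mixture. □

Some restriction on the class is needed for this to produce extra exploration.

*Example 1 (Computable Environments).* Let $\mathcal M$ be the class of all computable environments. A member of $\Xi_\alpha$ has the form $\rho=\xi+\lambda\xi_v$. With $b=\xi_v(h)\in[0,1]$,
$$Q^*_\rho(h,a)\le\frac{\lambda bHr_{\max}+\xi(h)Q^*_\xi(h,a)}{\lambda b+\xi(h)}.$$
The right side is largest at $b=1$. That value is attained when $v$ is concentrated on the environment that outputs the percepts of $h$ and then pays $r_{\max}$ forever. Hence $Q^\circ(h,\cdot)$ is an increasing affine function of $Q^*_\xi(h,\cdot)$. The optimistic agent is exactly AIXI with prior proportional to $\alpha$.

## 3 Markov Decision Processes

Fix a finite state set $\mathcal S$, an initial state $s_0$, and a finite reward set $\mathcal R\subset[0,1]$. Assume $|\mathcal A|,|\mathcal R|\ge2$. Percepts lie in $\mathcal E=\mathcal S\times\mathcal R$ and *pairs* lie in $\mathcal X=\mathcal S\times\mathcal A$. An MDP $\nu$ has a *row* $\nu_x$, a distribution on $\mathcal E$, for each pair $x$. Bandits are the case $|\mathcal S|=1$.

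Let $\mathcal P$ be the set of MDPs whose entries are all positive. From now on, $\mathcal M$ is the set of members of $\mathcal P$ with rational entries, and the true environment $\mu$ lies in $\mathcal P$. We call $\mu$ *regular* if each state has a unique optimal action.

After $t$ steps the history is $h_t$, the state is $s_t$, and the next pair played is $x_t$. Let $N_t(x)$ count the plays of $x$ in $h_t$. Define gaps and the number of errors by
$$g(s,a)=V^*_\mu(s)-Q^*_\mu(s,a),\qquad \mathrm{Err}_T=\sum_{x:\,g(x)>0}N_T(x).$$
When a positive gap exists, $g_0$ denotes the smallest one. Writing $\mathbb E_t$ for expectation given $h_t$, we have
$$V^*_\mu(s_t)-V^{\pi^\circ}_\mu(h_t)=\sum_{i\ge0}\gamma^i\,\mathbb E_t\,g(x_{t+i}).$$
Infinitely many errors therefore rule out asymptotic optimality in the sense of [SH12a]. On the other hand, suppose $\mathrm{Err}_T=o(T)$ almost surely. The martingale strong law, applied for each $i$, shows that the time average of the left side tends to zero. This is *weak asymptotic optimality* [LH11].

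### 3.1 Growth of the Overfit

Let $p$ be the smallest entry of $\mu$. At every step each state has conditional probability at least $p$, so almost surely it has lower visiting frequency at least $p$.

We use $\|\cdot\|$ for total variation distance, maximized over rows in the case of MDPs. The Bellman equation gives
$$|Q^*_\nu-Q^*_{\nu'}|\le H^2\|\nu-\nu'\|,\tag{1}$$
and the same bound holds for $Q^\pi$ with $\pi$ stationary. By continuity, Lemma 1(b) extends to every MDP $\nu$ with $\nu(h)>0$.

Write $G_t=G(h_t)$, $\bar G_T=\max_{t\le T}G_t$ and $D_t(\nu)=D(\nu|h_t)$. Let $\hat\mu_t$ be the empirical MDP, with uniform rows for unplayed pairs. Density of $\mathcal M$ and Pinsker's inequality give
$$D_t(\nu)=\sum_xN_t(x)\,\mathrm{KL}(\hat\mu_{t,x}\|\nu_x)\ge2\sum_xN_t(x)\|\hat\mu_{t,x}-\nu_x\|^2.\tag{2}$$
Also,
$$G_t=D_t(\mu)-\ln\frac{\xi(h_t)}{\mu(h_t)}.\tag{3}$$
The ratio in (3) is a nonnegative martingale, and so is almost surely bounded. By Ville's inequality, the probability that it ever grows by a factor $e^z$ after a given stopping time is at most $e^{-z}$.

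We generate the interaction by drawing an i.i.d. sequence from each $\mu_x$ in advance. The $n$th play of $x$ reads its $n$th entry. Let $\bar\mu_{x,n}$ be the empirical distribution of the first $n$ entries. Hoeffding's inequality and the method of types give
$$\Pr(\|\bar\mu_{x,n}-\mu_x\|>b)\le2^{|\mathcal E|}e^{-2nb^2},\qquad
\Pr(n\,\mathrm{KL}(\bar\mu_{x,n}\|\mu_x)>z)\le(n+1)^{|\mathcal E|}e^{-z}.\tag{4}$$
The law of the iterated logarithm and $\mathrm{KL}\le\chi^2$ give a nonrandom $C_0$ such that almost surely, for large $n$,
$$2n\|\bar\mu_{x,n}-\mu_x\|^2\le n\,\mathrm{KL}(\bar\mu_{x,n}\|\mu_x)\le C_0\ln\ln n.\tag{5}$$
Constants implicit in almost-sure $O(\cdot)$ statements may be random.

**Lemma 2 (Growth of the overfit).** *Under any policy, $\bar G_T=o(T)$, and almost surely $\bar G_T\ge(1-o(1))\ln\ln T$. If $\mu\in\mathcal M$, then $\mathbb E\bar G_T=O(\ln T)$, and there is a nonrandom $C_1$ such that almost surely $G_t\le C_1\ln\ln t$ for large $t$.*

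*Proof.* Fix $\eta\in(0,1)$. By compactness there is a finite subset of $\mathcal M$ containing, for every MDP $\nu'$, some $\nu$ with $\nu\ge e^{-\eta}\nu'$ entrywise. Hence $G_t\le\eta t+O(1)$, which proves the first claim.

If $\mu\in\mathcal M$, then $G_t\le D_t(\mu)+\ln(1/\alpha_\mu)$. The last two claims follow from (2), (4) and (5).

The lower bound rests on a classical property of random walks (compare [DE56]), which we prove in the form needed later. Fix a pair $x$ and a percept $e$. Put $Z_n=n(\bar\mu_{x,n}(e)-\mu_x(e))$ and $\sigma^2=\mu_x(e)(1-\mu_x(e))$. We claim that for large $N$,
$$\Pr\Big(\max_{\sqrt N\le n\le N}\frac{Z_n^2}{2\sigma^2n}<(1-\eta)\ln\ln N\Big)\le\exp\big(-(\ln N)^{\eta/4}\big).\tag{6}$$

Choose an integer $b\ge2$ with $(1-\eta)(\sqrt b+1)^2/(b-1)\le1-\eta/2$. Consider the independent variables
$$Y_j=\frac{Z_{b^j}-Z_{b^{j-1}}}{\sigma\sqrt{b^j-b^{j-1}}},\qquad \sqrt N\le b^{j-1}<b^j\le N.$$
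There are at least $\ln N/(3\ln b)$ of them. On the event in (6), they all satisfy $Y_j^2\le2(1-\eta/2)\ln\ln N$. By the Berry–Esseen theorem, whose error here is $O(N^{-1/4})$, each violates this with probability at least $(\ln N)^{-1+\eta/3}$. This proves (6).

Apply Borel–Cantelli along $N=2^i$. Merging all percepts other than $e$ and expanding the binary divergence shows that, almost surely,
$$n\,\mathrm{KL}(\bar\mu_{x,n}\|\mu_x)\ge(1-o(1))\frac{Z_n^2}{2\sigma^2n}.$$
Some pair is played at least $T/|\mathcal X|$ times by time $T$. Since $\eta$ is arbitrary, $\max_{t\le T}D_t(\mu)\ge(1-o(1))\ln\ln T$. Now use (3). □

### 3.2 The Rate of Exploration

Put $u(s',r)=r+\gamma V^*_\mu(s')$. For $x=(s,a)$ define
$$K(x)=\min\{\mathrm{KL}(\mu_x\|q):\ q\cdot u\ge V^*_\mu(s)\},$$
where $q$ ranges over distributions on $\mathcal E$. This is positive exactly when $x$ is suboptimal.

Let $\theta=p(r_{\max}-r_{\min})$. Every mean reward in $\mu$ is at most $r_{\max}-\theta$, so $V^*_\mu(s)\le Hr_{\max}-\theta$. Hence $u(s,r_{\max})>V^*_\mu(s)$. It follows that $K(x)$ is finite, and that it is also the infimum over positive $q$ with $q\cdot u>V^*_\mu(s)$.

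**Theorem 1 (Exploration follows the overfit).** *Let $\Xi=\Xi_\alpha$ for any floor $\alpha$ on $\mathcal M$, and let $\mu\in\mathcal P$. Almost surely:*

*(a) Every pair is played infinitely often, and $\liminf_t\,(V^\circ(h_t)-V^*_\mu(s_t))\ge0$.*

*(b) $\mathrm{Err}_T=O(\bar G_T)=o(T)$. In particular, the agent is weakly asymptotically optimal.*

*(c) For every pair $x$, $\liminf_TN_T(x)/\bar G_{\lfloor T/2\rfloor}\ge1/K(x)$, where $1/0=\infty$.*

*(d) If $\bar G_{\lfloor T/2\rfloor}/\bar G_T\to1$, then $N_T(x)/\bar G_T\to1/K(x)$ for every suboptimal $x$.*

We use three lemmas, all under the assumptions of the theorem. Let $\Delta_t=V^\circ(h_t)-V^*_\mu(s_t)$. The first lemma quantifies the argument of [SH12a, Lemma 1]: choosing the prior anew can only raise the promised value.

**Lemma 3 (Excess optimism needs uncertainty).** *Fix $\varepsilon\in(0,1)$ and put*
$$\Phi_t=\big(\Delta_t+g(x_t)-H^2\varepsilon\big)^+\in[0,H],\qquad C_\varepsilon=5|\mathcal X|/\varepsilon^2.$$
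*There are indicators $I_t$ and an integrable random variable $W$ such that*
$$\Phi_t\le\gamma\,\mathbb E_t\Phi_{t+1}+HI_t,\qquad\sum_{t\le T}I_t\le C_\varepsilon\bar G_T+W.\tag{7}$$

*Proof.* Let $a=\pi^\circ(h_t)$. Let $I_t$ indicate that some $\rho\in\Xi$ has $\|\rho(\cdot|h_t,a)-\mu_{x_t}\|>\varepsilon$. For every $\rho\in\Xi$,
$$Q^*_\rho(h_t,a)\le\sum_e\rho(e|h_t,a)\big(r(e)+\gamma V^\circ(h_tae)\big)\le\mathbb E_t\big[r_{t+1}+\gamma V^\circ(h_{t+1})\big]+H\varepsilon+HI_t.$$
Take the supremum over $\rho$ and subtract $Q^*_\mu(x_t)$. This gives
$$\Delta_t+g(x_t)\le\gamma\,\mathbb E_t\Delta_{t+1}+H\varepsilon+HI_t.$$
Since $H\varepsilon=(1-\gamma)H^2\varepsilon$ and $g\ge0$, the first inequality follows.

Now suppose that $x=x_t$ satisfies
$$\|\hat\mu_{t,x}-\mu_x\|\le\varepsilon/3\quad\text{and}\quad N_t(x)\ge5\varepsilon^{-2}\big(G_t+\ln(3/\varepsilon)\big).$$
By Lemma 1(a) and (2), every posterior gives probability at least $1-\varepsilon/3$ to rows within $\varepsilon/3$ of $\hat\mu_{t,x}$. Thus $I_t=0$. By (4), the number of plays at which the first condition fails has finite expectation. Up to time $T$, the second fails at no more than $C_\varepsilon\bar G_T$ plays plus a constant. □

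By (1), we can fix for each state $s$ a positive rational distribution $q_s$, close to the point mass at $(s,r_{\max})$, such that every MDP $\nu$ satisfies
$$\nu_{(s,a)}=q_s\ \Longrightarrow\ Q^*_\nu(s,a)\ge Hr_{\max}-\theta/4.\tag{8}$$
Let $C_q=\max_{s,e}\ln(1/q_s(e))$.

**Lemma 4 (Two sources of optimism).**

*(a) For every action $a$,*
$$\Delta_t\ge\tfrac34\theta-\tfrac H\lambda\exp\big(C_qN_t(s_t,a)-G_t\big).$$

*(b) If every pair has $N_t(x)\ge m>0$, then for every $z>0$,*
$$\Delta_t\ge-H^2\big(\|\hat\mu_t-\mu\|+\sqrt{z/m}\big)-\tfrac H\lambda e^{-z}.$$

*Proof.* For (a), replace row $(s_t,a)$ of $\hat\mu_t$ by $q_{s_t}$. The resulting MDP has deficit at most $C_qN_t(s_t,a)$. Apply Lemma 1(b) and (8).

For (b), if $G_t\ge z$, apply Lemma 1(b) to $\hat\mu_t$ and use (1). If $G_t<z$, every posterior gives probability at least $1-e^{-z}$ to MDPs of deficit at most $2z$. By (2), these lie within $\sqrt{z/m}$ of $\hat\mu_t$. Evaluate a stationary $\mu$-optimal policy and use (1). □

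A record of the overfit might pass before the agent acts on it. The next lemma excludes this. Let $\tau_k$ be the first time at which $G_t\ge k$. By Lemma 2, almost surely all $\tau_k$ are finite and $\tau_k/k\to\infty$.

**Lemma 5 (Records last long enough).** *Fix $\delta,\eta\in(0,1)$. Almost surely, for all large integers $k$ and every state $s$, there is $t\in[\tau_k,2\tau_k]$ with*
$$s_t=s,\qquad G_t\ge(1-\eta)k,\qquad\Delta_t\le\delta.$$

*Proof.* Use Lemma 3 with $H^2\varepsilon=\delta/2$. Choose an integer $L$ with $pL\delta/4>H(2+2HC_\varepsilon)$, and let $J_k=\{\tau_k+1,\dots,\tau_k+Lk\}$. Almost surely the following hold for all large $k$:

1. Each state is visited at least $pLk/2$ times during $J_k$.
2. $\sum_{t\in J_k}(\mathbb E_t\Phi_{t+1}-\Phi_{t+1})\le k$.
3. $G_t\ge(1-\eta)k$ throughout $J_k$.

The first two follow from Azuma's inequality after $\tau_k$ and Borel–Cantelli.

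For the third, Ville's inequality and Borel–Cantelli show that, for large $k$, $\ln(\xi/\mu)$ never rises by $\eta k/2$ after $\tau_k$. The maximum likelihood of $h_t$ is at least its likelihood under $\hat\mu_{\tau_k}$, so
$$D_t(\mu)\ge D_{\tau_k}(\mu)+\sum_{i=\tau_k}^{t-1}\ln\frac{\hat\mu_{\tau_k,x_i}(e_{i+1})}{\mu_{x_i}(e_{i+1})}.$$
For large $k$, only pairs that are played infinitely often occur in the sum. Their empirical rows converge to the true rows, so the summands tend uniformly to zero. For $t\in J_k$ the sum is therefore at least $-\eta k/2$. Equation (3) gives property 3.

Call $k$ *calm* if $\tau_{2k}>\tau_k+Lk$. For large calm $k$, summing (7) over $J_k$ gives
$$(1-\gamma)\sum_{t\in J_k}\Phi_t\le H+k+H(2C_\varepsilon k+W)\le(2+2HC_\varepsilon)k.$$
If $\Delta_t>\delta$ at every visit to $s$ during $J_k$, then $\sum_{t\in J_k}\Phi_t\ge pLk\delta/4$. This contradicts the choice of $L$. So $J_k$ contains a time with the three displayed properties of the lemma.

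Finally, take any $k$ so large that $\tau_m\ge4Lm$ for all $m\ge k$. Suppose $k'=2^jk$, with $j\ge0$, and none of its predecessors in $k,2k,4k,\dots$ is calm. Then
$$4Lk'\le\tau_{k'}\le\tau_k+Lk',$$
so $Lk'\le\tau_k/3$. The sequence therefore has a first calm term $k'$, and $J_{k'}\subset[\tau_k,2\tau_k]$. Apply the previous paragraph to $k'$. □

*Proof of Theorem 1.* (a) Suppose $(s,a)$ is played finitely often. Apply Lemma 5 with $\delta=\theta/4$ and $\eta=1/2$. For large $k$, the resulting time contradicts Lemma 4(a). Hence all counts diverge and $\hat\mu_t\to\mu$. Lemma 4(b) gives $\liminf\Delta_t\ge0$.

(b) Assume a suboptimal pair exists, and take $H^2\varepsilon\le g_0/4$. By (a), every sufficiently late error has $\Phi_t\ge g_0/2$. By Lévy's extension of Borel–Cantelli, $\sum_{t\le T}\mathbb E_t\Phi_{t+1}$ is either bounded or asymptotic to $\sum_{t\le T}\Phi_t$. In both cases (7) gives $\sum_{t\le T}\Phi_t=O(\bar G_T)$.

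(c) Let $x=(s,a)$ and $K'>K(x)$. Choose a positive $q$ and $\delta\in(0,1)$ with
$$\mathrm{KL}(\mu_x\|q)<K',\qquad q\cdot u\ge V^*_\mu(s)+3\delta.$$
Replace row $x$ by $q$ in $\mu$ and in $\hat\mu_t$, obtaining $\nu$ and $\nu^t$. The Bellman operator of $\nu$ does not decrease $V^*_\mu$. Hence $V^*_\nu\ge V^*_\mu$ and $Q^*_\nu(x)\ge q\cdot u$. Since $\nu^t\to\nu$, eventually $Q^*_{\nu^t}(x)\ge V^*_\mu(s)+2\delta$.

Apply Lemma 5 with $k=\lfloor\bar G_{\lfloor T/2\rfloor}\rfloor$. It gives $t\le T$ with $s_t=s$ and $\Delta_t\le\delta$. Lemma 1(b) then forces $D_t(\nu^t)\ge G_t-O(1)$. For large $T$,
$$K'N_T(x)\ge N_t(x)\,\mathrm{KL}(\hat\mu_{t,x}\|q)=D_t(\nu^t)\ge(1-\eta)k-O(1).$$
Let $\eta\downarrow0$ and $K'\downarrow K(x)$ along sequences.

(d) Fix a suboptimal $x=(s,a)$ and $\eta>0$. By compactness there is $b>0$ such that
$$\mathrm{KL}(\mu_x\|q)\le K(x)/(1+\eta)\ \Longrightarrow\ q\cdot u\le V^*_\mu(s)-2b.$$
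Choose $z>0$ with $He^{-z}\le b$, and let $\mathcal C_t=\{\nu\in\mathcal M:D_t(\nu)\le G_t+z\}$.

Consider any pair $y=(s',a')$. By (c), (2) and the hypothesis of (d), we have $\mathrm{KL}(\hat\mu_{t,y}\|\nu_y)\le K(y)+o(1)$ uniformly over $\nu\in\mathcal C_t$. By lower semicontinuity, every limit point $q$ of such rows has $\mathrm{KL}(\mu_y\|q)\le K(y)$.

This implies $q\cdot u\le V^*_\mu(s')$. Indeed, if $K(y)=0$ then $q=\mu_y$. If $K(y)>0$ and $q\cdot u>V^*_\mu(s')$, moving $q$ slightly towards $\mu_y$ would contradict the definition of $K(y)$.

Thus the Bellman operator of each $\nu\in\mathcal C_t$ raises $V^*_\mu$ by at most $o(1)$. Consequently $V^*_\nu\le V^*_\mu+o(1)$, uniformly over $\mathcal C_t$.

Now consider times with $s_t=s$ and $N_t(x)\ge(1+\eta)\bar G_t/K(x)$. The same limit argument gives $\nu_x\cdot u\le V^*_\mu(s)-2b+o(1)$ on $\mathcal C_t$. By Lemma 1(a),
$$Q^\circ(h_t,a)\le\sup_{\nu\in\mathcal C_t}Q^*_\nu(x)+He^{-z}\le V^*_\mu(s)-b+o(1).$$
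By (a), the agent eventually never plays $x$ at such times. Therefore $N_T(x)\le(1+\eta)\bar G_T/K(x)+O(1)$. Together with (c), this proves (d). □

### 3.3 Inside and Outside the Class

Let $d=|\mathcal S|(|\mathcal E|-1)$. For regular $\mu$, let $\mathcal X^*$ be the set of optimal pairs. By Theorem 1(b), each of them eventually has $N_t(x)\ge pt/2$.

**Theorem 2 (Iterated logarithm).** *Let $\Xi=\Xi_\alpha$ for any floor $\alpha$, and let $\mu\in\mathcal M$. Almost surely $\mathrm{Err}_T=O(\ln\ln T)$. If $\mu$ is regular, then for every suboptimal pair $x$, almost surely*
$$\lim_{T\to\infty}\frac{N_T(x)}{\ln\ln T}=\frac1{K(x)}.$$

*Proof.* The first claim follows from Lemma 2 and Theorem 1(b). For the second, Lemma 2 and Theorem 1(d) reduce the task to showing $D_t(\mu)\le(1+o(1))\ell$, where $\ell=\ln\ln t$.

Suboptimal pairs have $O(\ell)$ plays and convergent empirical rows, so they contribute $o(\ell)$ to (2). We bound the contribution $D^*_t$ of $\mathcal X^*$ by the mixture method of [Rob70].

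The MDPs that agree with $\mu$ outside $\mathcal X^*$ form a $d$-dimensional set. In it, let $B_j$ be the Euclidean ball of radius $2^{-j}$ about $\mu$, for all $j\ge1$ large enough that $B_j\subset\mathcal P$. Fix $\eta>0$. Let $\beta$ mix the uniform distributions on these balls with weights proportional to $j^{-1-\eta}$.

Let $B$ be the ball of radius $t^{-1/2}$ about the point whose rows on $\mathcal X^*$ are the empirical rows. Choose $j$ with $\ell/\sqrt t\le2^{-j}<2\ell/\sqrt t$. By (5), $B\subset B_j$ for large $t$. Hence, for a constant $c>0$,
$$\beta(B)\ge c\,(\ln t)^{-1-\eta}\ell^{-d}.$$
For $\nu\in B$, the bound $\mathrm{KL}\le\chi^2$ shows that $\mathcal X^*$ contributes $O(1)$ to $D_t(\nu)$. So $\nu(h_t)/\mu(h_t)\ge e^{D^*_t-O(1)}$.

The martingale $\int\nu(h_t)/\mu(h_t)\,\beta(d\nu)$ is almost surely bounded. It follows that $D^*_t\le(1+\eta)\ell+d\ln\ell+O(1)$. Let $\eta\downarrow0$. □

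The agent thus retries bad actions because the outcomes of its *good* actions fluctuate. A hypothesis that fits those fluctuations gains enough likelihood to afford a false hope elsewhere.

*Example 2 (Compactness Cannot Be Dropped).* Let $n(\nu)$ be the least common denominator of the entries of $\nu$, and take $\alpha_\nu$ proportional to $2^{-n(\nu)}$. These weights are summable, since only polynomially many MDPs have a given denominator. Let $\mu\in\mathcal M$ be regular, with optimal policy $\pi^*$. Every member of $\Xi_\alpha$ dominates $\mu$ with the same constant $\alpha_\mu$. We show that the optimism condition of [SH12a] holds as well.

For large $t$, form $\nu^t\in\mathcal M$ from $\mu$ by moving mass $1/t$ from $(s_0,r_{\min})$ to $(s_0,r_{\max})$ in each row of $\mathcal X^*$. This raises the value of $\pi^*$ by $H(r_{\max}-r_{\min})/t$. Moreover $\nu^t(h_t)/\mu(h_t)\ge(1-1/(pt))^t$, which is bounded away from zero. For $\rho=\xi+\lambda\nu^t$ and some $c>0$ we obtain
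$$\frac{\rho(h_t)}{\mu(h_t)}\big(V^{\pi^*}_\rho(h_t)-V^*_\mu(s_t)\big)\ge\frac ct-He^{D_t(\mu)}\sum_\nu\alpha_\nu e^{-D_t(\nu)},$$
where the sum runs over the $\nu$ that differ from $\mu$ on $\mathcal X^*$.

The terms with $n(\nu)>t^{1/3}$ have total weight $e^{-\Omega(t^{1/3})}$. Each remaining $\nu$ differs from $\mu$ by at least $t^{-1/3}/n(\mu)$ in some entry on $\mathcal X^*$. By (2) and (5), it has $D_t(\nu)=\Omega(t^{1/3})$, uniformly in $\nu$. Since $D_t(\mu)=O(\ln\ln t)$, the right side is eventually positive.

All conditions of [SH12a, Theorem 4] other than compactness therefore hold. By Theorem 2, its conclusion fails with probability one.

Outside the class the agent typically explores more, and no floor prevents this.

**Theorem 3 (Typical MDPs).** *Let $\Xi=\Xi_\alpha$. For every floor $\alpha$ on $\mathcal M$ and Lebesgue-almost every $\mu\in\mathcal P$, every suboptimal pair $x$ almost surely satisfies*
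$$\liminf_{T\to\infty}\frac{N_T(x)}{\ln T}\ge\frac d{2K(x)}.$$
*There is a floor for which, for almost every $\mu$, the ratio converges almost surely to this bound.*

*Proof.* Let $m=|\mathcal E|$, and let $\Lambda$ be the mixture under the uniform distribution on $\mathcal P$. Under $\Lambda$, the ratio $\xi(h_t)/\Lambda(h_t)$ is a nonnegative martingale. By Fubini's theorem it is $\mu$-almost surely bounded for almost every $\mu$.

If $N_t(x,e)$ counts the plays of $x$ that produced $e$, then
$$\Lambda(h_t)=\prod_x\frac{(m-1)!\prod_eN_t(x,e)!}{(N_t(x)+m-1)!}.$$
All counts diverge and $\hat\mu_t\to\mu$, so Stirling's formula gives
$$G_t\ge\frac{m-1}2\sum_x\ln N_t(x)-O(1).$$
Each state has an action with $\Omega(t)$ plays. Hence $G_t\ge\frac d2\ln t-O(1)$, and Theorem 1(c) gives the lower bound.

For the second claim, choose a probability distribution $v$ with full support on the positive rational rows, such that $v(q)\ge c\,j^{-2}2^{-j(m-1)}$ whenever the entries of $q$ are multiples of $2^{-j}$. This is possible for some $c>0$, because there are at most $2^{j(m-1)}$ such rows. Set $\alpha_\nu=\frac12\prod_xv(\nu_x)$.

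Round each empirical row to the grid with $\sqrt{N_t(x)}\le2^j<2\sqrt{N_t(x)}$. For large $t$ this gives a member of $\mathcal M$ with deficit $O(1)$. Therefore
$$G_t\le\frac{m-1}2\sum_x\ln N_t(x)+O(\ln\ln t).$$
By Theorem 1(b), suboptimal pairs have $O(\ln t)$ plays. For regular $\mu$ it follows that $G_t\le\frac d2\ln t+O(\ln\ln t)$. Together with the lower bound on $G_t$, this lets us apply Theorem 1(d).

Finally, almost every $\mu$ is regular. For stationary $\pi$ and $a\ne\pi(s)$, the difference $Q^\pi_\mu(s,a)-V^\pi_\mu(s)$ is a nonconstant affine function of the row $\mu_{(s,a)}$, so it vanishes only on a null set. □

For bandits, $\ln T/K(x)$ is the classical rate of [LR85, BK96], and $d/2=(|\mathcal R|-1)/2$. The floor just constructed gives half that rate with two reward values and exactly that rate with three. With four or more, every floor exceeds it in almost every bandit.

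### 3.4 Expected Errors

The almost-sure rates conceal rare runs in which the best action is neglected for a very long time. This cannot be avoided by any set with a floor. Below, compactness refers to the metric of [SH12a], namely $\sup_{h,\pi}\|\rho(\cdot|h,\pi)-\rho'(\cdot|h,\pi)\|$. Part (a) adapts the incomplete-learning argument of [Rot74] and is included for comparison.

**Theorem 4 (Limits of a fixed set of priors).** *Let $\Xi$ be a nonempty set of mixtures over $\mathcal M$ with positive weights. The constants $c,C>0$ below do not depend on $T$.*

*(a) If $\Xi$ is compact, some $\mu\in\mathcal M$ has $\mathbb E_\mu\mathrm{Err}_T\ge cT$ for all large $T$.*

*(b) If $\Xi$ has a floor, some $\mu\in\mathcal M$ has $\mathbb E_\mu\mathrm{Err}_T\ge T/(\ln T)^C$ for infinitely many $T$.*

*(c) If $\Xi=\Xi_\alpha$, then for every $\mu\in\mathcal M$ there is $c$ with $\mathbb E_\mu\mathrm{Err}_T\le T/(\ln T)^c$ for all large $T$. If $\mu$ is regular, there is also $C$ with $\mathbb E_\mu\mathrm{Err}_T\ge T/(\ln T)^C$ for all large $T$.*

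The lower bounds use a change of measure in the manner of [LR85].

**Lemma 6 (Changing one row).** *Let $\nu,\nu'\in\mathcal P$ differ only in row $x=(s,a)$, and let $a$ be the unique optimal action of $\nu'$ at $s$. There are $c,C>0$ such that, for large $T$ and $n\le cT$,*
$$\mathbb E_{\nu'}\mathrm{Err}_T\ge cT\big(e^{-Cn}\Pr\nolimits_\nu(N_T(x)\le n)-e^{-cT}\big).$$

*Proof.* For a suitable $C$, every history satisfies $\nu'(h_T)\ge e^{-CN_T(x)}\nu(h_T)$. For small $c$, Azuma's inequality shows that under $\nu'$ the agent acts in state $s$ at least $2cT$ times, except with probability $e^{-cT}$. If also $N_T(x)\le cT$, at least $cT$ of these actions are errors. □

*Proof of Theorem 4.* For (a) and (b), fix $\mu\in\mathcal M$ with a suboptimal pair. For $x=(s,a)$, let $\mu^x\in\mathcal M$ be $\mu$ with row $x$ replaced by $q_s$. The other actions at $s$ have value at most $Hr_{\max}-\theta$ in $\mu^x$. By (8), $a$ is its unique optimal action there.

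(a) Consider the event that every pair is played infinitely often. On this event the history identifies the environment. By Doob's consistency argument, the posterior of any fixed $\rho\in\Xi$ then converges $\mu$-almost surely to the point mass at $\mu$. Hence $Q^*_\rho(h_t,a)-Q^*_\mu(s_t,a)\to0$ for all $a$.

Values are $H$-Lipschitz in the metric, so compactness makes this convergence uniform in $\rho$. Errors then cease, contradicting the event. Thus there are $x$ and $n$ with $\Pr_\mu(\sup_TN_T(x)\le n)>0$. Apply Lemma 6 to $\mu$ and $\mu^x$.

(b) We claim that, for a large constant $C_2$, almost surely $\min_xN_t(x)\le C_2\ln\ln t$ infinitely often.

Suppose this fails. Then $\hat\mu_t\to\mu$. Use Lemma 1(a) with $z=\ln\ln t$, together with Lemma 2 and (2). Uniformly over $\Xi$, the posterior gives probability $1-o(1)$ to MDPs within
$$\sqrt{(C_1+1)/(2C_2)}+o(1)$$
of $\mu$. The value $Q^*_\rho$ lies between the posterior averages of $Q^{\pi^*}_\nu$ and $Q^*_\nu$, where $\pi^*$ is stationary and $\mu$-optimal. For large $C_2$, (1) therefore gives $|Q^\circ(h_t,a)-Q^*_\mu(s_t,a)|<g_0/2$ for all $a$ and all large $t$. Errors cease, although all counts diverge. This contradiction proves the claim.

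Counts are nondecreasing, so almost surely $\min_xN_T(x)\le2C_2\ln\ln T$ for infinitely many $T$ of the form $2^j$. By Borel–Cantelli, some fixed $x$ satisfies
$$\Pr\nolimits_\mu\big(N_T(x)\le2C_2\ln\ln T\big)\ge(\ln T)^{-2}$$
for infinitely many such $T$. Apply Lemma 6 to $\mu$ and $\mu^x$.

(c) *Lower bound.* Let $x=(s,a)$ be an optimal pair of the regular MDP $\mu$. Form $\nu\in\mathcal M$ by replacing row $x$ with a row within $\varepsilon$ of the point mass at $(s,r_{\min})$. If $x$ were optimal in $\nu$, then $V^*_\nu(s)\le Hr_{\min}+H^2\varepsilon$. Any other action has value at least $Hr_{\min}+\theta$. So $x$ is suboptimal in $\nu$ for small $\varepsilon$.

By Theorem 2 there is $C_3$ with $\Pr_\nu(N_T(x)\le C_3\ln\ln T)\ge1/2$ for all large $T$. Apply Lemma 6 to $\nu$ and $\mu$.

*Upper bound.* Assume a suboptimal pair exists, and take $H^2\varepsilon\le\min(g_0,\theta)/4$. Taking expectations in (7) and using Lemma 2 gives $\sum_{t\le T}\mathbb E\Phi_t=O(\ln T)$. Consequently both of the following have expectation $O(\ln T)$:

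- the number of errors made at times $t\le T$ with $\Delta_t\ge-g_0/4$;
- the number $U$ of times $t\le T$ with $\Delta_t\ge\theta/2$.

It suffices to show that $\Delta_t\ge-g_0/4$ for all $t\ge\sqrt T$, outside an event of probability $O((\ln T)^{-c})$ for some $c>0$. Call events of such probability *rare*, and put $\ell=\ln\ln T$.

Apply (6) with $N=T^{1/3}$ and $\eta=1/2$. Outside a rare event, the sequence of each pair $y$ has an index $n_y\in[T^{1/6},T^{1/3}]$ with $|Z_{n_y}|\ge\sigma\sqrt{n_y\ln\ln N}$. Some pair $y$ reaches its index by time $|\mathcal X|T^{1/3}$.

Let $J$ consist of the next $\lfloor T^{1/12}\rfloor$ times. For large $T$, it ends before $\sqrt T$. During $J$, the count and the centred sum of $y$ each change by at most $\sqrt{n_y}$. By (2), $D_t(\mu)\ge3c_1\ell$ throughout $J$, for a constant $c_1>0$. By (3) and Ville's inequality, $G_t\ge2c_1\ell$ throughout $J$, outside another rare event.

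By Azuma's inequality and a union bound over all intervals of this length in $[1,T]$, each state is visited at least $pT^{1/12}/3$ times during $J$, again outside a rare event.

Put $m=c_1\ell/C_q$. Suppose none of these rare events occurs, but some pair $(s,a)$ has fewer than $m$ plays by time $\sqrt T$. Lemma 4(a) gives
$$\Delta_t\ge\tfrac34\theta-\tfrac H\lambda e^{-c_1\ell}\ge\theta/2$$
at every visit to $s$ during $J$. Then $U\ge pT^{1/12}/3$, which is rare by Markov's inequality.

Outside a rare event, every pair thus has at least $m$ plays by time $\sqrt T$. By (4), it is also rare that $\|\bar\mu_{x,n}-\mu_x\|>g_0/(8H^2)$ for some $x$ and some $n\ge m$. On the remaining event, Lemma 4(b) with $z=\sqrt m$ gives $\Delta_t\ge-g_0/4$ for all $t\ge\sqrt T$, once $T$ is large. □

## 4 Conclusions

For finite MDPs with positive probabilities, optimism over all priors above a floor is weakly asymptotically optimal with no assumption of compactness or optimism. Its exploration follows the record overfit of the hypothesis class. This gives exactly the rate $\ln\ln T/K(x)$ in regular members of the class, so the stronger conclusion of [SH12a] does not extend to this set. In expectation, the agent gains a power of $\ln T$ over the worst case of compact sets, and no set with a floor gains more than a power of $\ln T$ throughout the class.

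We have not matched the exponents $c$ and $C$ in Theorem 4, and that theorem concerns only mixtures over $\mathcal M$. The proofs use positivity both to return to every state and to supply the fluctuations that drive exploration. Some restriction on the class is necessary, since on all computable environments the same agent is AIXI itself (Example 1).
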